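# Adaptive Sampling at No Cost: The Finite-Sample Inadmissibility of Uniform Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive experiments can estimate arm means more precisely than uniform sampling when the arm variances differ, but standard designs lose precision when the variances are equal. We ask whether this loss can be removed altogether, in finite samples and without a parametric model. For rewards in $[0,1]$, any number $K\ge2$ of arms, and a budget of at least six observations per arm, we give an explicit two-stage experiment whose total mean squared error is strictly below that of uniform sampling at every nondegenerate instance. Its guaranteed margin is optimal up to an absolute constant. We then combine this experiment with an arbitrary adaptive algorithm, which yields policies that always beat uniform sampling and asymptotically attain the Neyman oracle risk. The improvement requires changing the design and the estimator together: it is impossible with a non-adaptive design, with an unbiased estimator, or with sample means. Finally, when only finite variances are assumed, uniform sampling is admissible with two arms, and is inadmissible with three or more once the budget per arm exceeds an absolute constant.

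## 1 Introduction

An experimenter who wants to estimate the means of several treatments usually divides the budget equally and reports sample means. If the variances were known, the Neyman allocation would do better. An adaptive design can learn that allocation, but it also reacts to noise. When the variances happen to be equal, there is apparently nothing to gain and something to lose.

Lin, Ham and Bojinov (2026) quantify this tradeoff. For Gaussian rewards, they show that a two-stage Neyman design beats uniform sampling exactly when the variance heterogeneity exceeds a threshold set by the pilot size. The experimenter cannot check this condition in advance, because it involves the unknown variances. This leaves a basic question: *is there one adaptive experiment that is more precise than uniform sampling whatever the reward distributions are?*

We show that there is. For bounded rewards, the Transfer-and-Shrink Policy (TASP) strictly improves the total mean squared error (MSE), even with two identical Bernoulli arms. The Certified Handover Policy (CHP) keeps this guarantee while inheriting the large-sample performance of any efficient adaptive algorithm. For unbounded rewards the answer depends on the number of arms. With two arms, any experiment that is never worse than uniform sampling is uniform sampling itself. With three or more, strict improvement is possible under finite variances alone.

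The mechanism combines two modifications that fail on different instances. Moving a pull toward a noisy arm helps when the variances differ and hurts when they agree. Shrinking one arm's estimate in proportion to the noise in *another* arm has the opposite pattern. With suitable weights, the gain from each covers the loss from the other.

Section 2 sets up the problem. Sections 3 and 4 treat bounded and unbounded rewards, and Section 5 discusses the scope of the results. Proofs are in the appendices.

### Related Literature

**Statistical Efficiency.** Adaptive versions of the allocation of Neyman (1934), and of related variance-driven allocations, are studied by Antos et al. (2010), Carpentier et al. (2011), Zhao (2023), Dai et al. (2023) and Aznag et al. (2026). These works bound the excess error over an oracle. When the oracle is itself uniform, such bounds do not establish an improvement over uniform sampling.

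**Finite-Sample Safety.** Cai and Rafi (2024) show that a small pilot can make the plug-in Neyman allocation worse than a balanced one. Closest to our question are Lin et al. (2026) and Yamin (2026). Yamin chooses the second-stage allocation from a confidence set for the variances and obtains a regret certificate that holds with high probability. CHP uses the same idea of acting on a confidence set. Its guarantee, however, compares expected risks at every instance, with no exceptional event and no additive loss.

**Admissibility of Designs.** For best-arm identification under large-deviation criteria, Wang et al. (2024) show that uniform sampling is admissible with two Bernoulli arms. Imbens et al. (2025) show that it is inadmissible with three or more Gaussian arms. Our results concern estimation, and they are exact and nonparametric.

**Shrinkage.** Stein (1956) improves on three or more Gaussian sample means without adaptivity. Ghosh et al. (1987) study shrinkage under sequential stopping, and Rosenman and Hunter (2026) design adaptive trials for shrinkage estimators under a Gaussian approximation. With fixed sample sizes, Stein's effect disappears on finite sample spaces (Johnson, 1971; Gutmann, 1982). Related nonparametric admissibility results are due to Meeden et al. (1985) and Brown (1988). Adaptive sampling brings the effect back, and for bounded rewards it does so in dimension two.

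## 2 Problem Formulation and Notation Setup

There are $K\ge2$ arms and a budget of $N=Kn$ pulls. Successive pulls of arm $i$ return i.i.d. rewards $Y_{i,1},Y_{i,2},\dots$ from a law $\nu_i$ with mean $\mu_i$ and variance $v_i=\sigma_i^2$. Different arms are independent. We write
$$\nu=(\nu_1,\dots,\nu_K),\qquad V=\sum_i v_i,\qquad S=\sum_i\sigma_i .$$

A *policy* $\pi$ chooses each arm from the observed history and an independent random seed. After $N$ pulls it reports estimates $\hat\mu_1,\dots,\hat\mu_K$. Let $T_i$ be the number of pulls of arm $i$. The risk is the total MSE,
$$\mathcal R(\pi,\nu)=\sum_{i=1}^K\mathbb E(\hat\mu_i-\mu_i)^2 .$$
*Uniform sampling* takes $T_i=n$ and reports sample means. Its risk and the Neyman oracle risk are
$$\mathcal R^{\rm uni}=V/n,\qquad \mathcal R^{\rm Ney}=S^2/N .$$

A policy is *harmless* on a class of instances if $\mathcal R(\pi,\nu)\le\mathcal R^{\rm uni}$ throughout the class. Uniform sampling is *inadmissible* on the class if some harmless policy is strictly better at some instance. We consider the class $\mathcal B$ of all instances supported on $[0,1]$ and the class $\mathcal V$ of all instances with finite variances.

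## 3 Adaptive Design for Bounded Rewards

### 3.1 Sampling Policy and Estimator Choice

Our two-stage policies first pull every arm $m$ times. Let $P_i$ be the sum of the pilot rewards of arm $i$, and put $r=n-m$. From the pilot and the seed, the policy chooses square-integrable corrections $g_i$ and integers $r_i\ge1$ with $\sum_i r_i=Kr$. It then takes $r_i$ new rewards from arm $i$, with average $\bar Y_i$, and reports
$$\hat\mu_i=\frac{P_i+r\bar Y_i+g_i}{n}.\tag{1}$$

**Lemma 1 (Risk decomposition).** *For every $\nu\in\mathcal V$,*
$$n^2\big(\mathcal R(\pi,\nu)-\mathcal R^{\rm uni}\big)=\underbrace{\sum_i v_i\,\mathbb E\Big[\frac{r^2}{r_i}-r\Big]}_{\text{allocation}}+\underbrace{2\sum_i\operatorname{Cov}(P_i,g_i)}_{\text{shrinkage benefit}}+\underbrace{\sum_i\mathbb E g_i^2}_{\text{shrinkage cost}}.\tag{2}$$

The proof is in Appendix B.1. This identity plays the role of the MSE decomposition of Lin et al. (2026). Here the allocation and the correction enter separately, even when they are computed from the same observations.

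### 3.2 TASP: Transfer-and-Shrink Policy

> **Algorithm 1 (TASP).** Input: $n\ge6$ and a pilot size $4\le m\le n-2$.
>
> 1. Pull each arm $m$ times. Independently, choose $\lfloor K/2\rfloor$ disjoint pairs of arms uniformly at random.
> 2. For each arm, let $\psi_i$ be the mean minus the median of $Y_{i,1},Y_{i,2},Y_{i,3}$, and set
> $$d_i=\tfrac12(Y_{i,1}-Y_{i,2})^2,\qquad u_i=|Y_{i,1}-Y_{i,2}|\,|Y_{i,3}-Y_{i,4}|.$$
> 3. Start from $r_i=r$. In each pair $\{i,j\}$, transfer one pull from $i$ to $j$ with probability $d_j/10$, transfer one from $j$ to $i$ with probability $d_i/10$, and otherwise make no transfer.
> 4. If arm $i$ has partner $j$, set
> $$g_i=-\tfrac18\Big[d_j\psi_i+\tfrac32u_j\big(Y_{i,1}-\tfrac12\big)\Big].$$
> An unpaired arm has $g_i=0$. Run the second stage and report (1).

**Theorem 1 (TASP).** *For every $K\ge2$, $n\ge6$ and $\nu\in\mathcal B$,*
$$\mathcal R(\pi^{\rm TASP},\nu)\le\mathcal R^{\rm uni}-\frac{(\mathcal R^{\rm uni})^2}{32K}.$$
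*In particular, TASP is strictly better than uniform sampling whenever $V>0$.*

The proof is in Appendix B.2. The two parts of $g_i$ serve different distributions. Shrinking toward the median helps when the variance comes from rare events, and shrinking toward $1/2$ helps otherwise. Together they save a multiple of $v_iv_j$, which pays for transfers in the wrong direction. The transfers save a multiple of $v_i^2+v_j^2$, which pays for the shrinkage.

For example, take two fair coins and $n=6$. The three terms of (2) are $\frac4{15}v^2$, $-\frac12v^2$ and $\frac{13}{192}v^2$, where $v=1/4$. The risk falls by about $0.35\%$. A margin of this order is the most that can be guaranteed at every instance.

**Proposition 1 (Optimal order of the margin).** *For any $K\ge2$ and $n\ge1$, no policy satisfies $\mathcal R(\pi,\nu)\le\mathcal R^{\rm uni}-160(\mathcal R^{\rm uni})^2/K$ for all $\nu\in\mathcal B$.*

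The proof is in Appendix B.3.

### 3.3 CHP: Certified Handover Policy

Much larger gains are available when the variances differ. To collect them, we spend a small part of the margin in Theorem 1 on a test that decides whether to switch to another algorithm.

Fix an even $m$ with $4\le m\le n-2$. Let $\mathrm{ALG}$ be any policy with budget $Kr$ and estimates in $[0,1]$. It may be fully sequential and biased. Call a vector $s\in[0,\infty)^K$ *$t$-safe* if $\max_i s_i>t$ and
$$\mathcal R(\mathrm{ALG},\nu')\le\frac{(r-1)V(\nu')}{n^2}\quad\text{for all }\nu'\in\mathcal B\text{ with }\|\sigma(\nu')-s\|_\infty<t.\tag{3}$$
Any known upper bound on the risk of $\mathrm{ALG}$ may replace the left side of (3).

> **Algorithm 2 (CHP).** Set $t=\sqrt{12\log N/(m-1)}$.
>
> 1. Pull each arm $m$ times and compute the vector $\hat\sigma$ of sample standard deviations.
> 2. If $\hat\sigma$ is $t$-safe, run $\mathrm{ALG}$ on the remaining $Kr$ pulls and report its estimates.
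> 3. Otherwise, complete TASP with the same pilot.

**Theorem 2 (CHP).** *For every $K\ge2$, $n\ge6$, every $\mathrm{ALG}$ and every $\nu\in\mathcal B$,*
$$\mathcal R(\pi^{\rm CHP},\nu)\le\mathcal R^{\rm uni}-\frac{(\mathcal R^{\rm uni})^2}{33K}.$$
*If $\sigma(\nu)$ is $2t$-safe, then also $\mathcal R(\pi^{\rm CHP},\nu)\le\mathcal R(\mathrm{ALG},\nu)+N^{-4}$.*

Call a sequence $\mathrm{ALG}_r$ *efficient* if $r\,\mathcal R(\mathrm{ALG}_r,\nu)\le S^2/K+o(1)$ uniformly over $\{\nu\in\mathcal B:\min_i\sigma_i\ge s\}$, for each $s>0$. One example is the two-stage plug-in Neyman design with a pilot of order $\sqrt r$, at least one second-stage pull per arm, and second-stage sample means. Its efficiency follows from Lemma A.2.

**Corollary 1 (Harmless and efficient).** *Fix $K$, let $\mathrm{ALG}_r$ be efficient, and choose $m=o(n)$ with $m/\log n\to\infty$. At every $\nu\in\mathcal B$ with positive variances, CHP strictly beats uniform sampling for all $n\ge6$, and*
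$$\limsup_{n\to\infty}\ \mathcal R(\pi^{\rm CHP},\nu)/\mathcal R^{\rm Ney}\le1 .$$

Both results are proved in Appendix B.4. One may take $m$ of order $\log^2n$. At any fixed instance with unequal positive variances, the guarantee then asymptotically costs $\mathrm{ALG}$ only $O(\log^2 n)$ observations per arm.

### 3.4 What the Improvement Requires

TASP adapts its design, accepts a bias of order $1/n$, and departs from sample means. All three features are necessary.

**Theorem 3 (Necessity).** *Let $K\ge2$ and $n\ge1$, and let $\pi$ be harmless on all Bernoulli instances. Suppose that at least one of the following holds:*

- *(a) its sampling rule ignores the rewards;*
- *(b) its estimator is unbiased;*
- *(c) it reports the sample mean of every arm that it pulls.*

*Then $\mathcal R(\pi,\nu)=\mathcal R^{\rm uni}$ at every Bernoulli instance.*

The proof is in Appendix B.5. For Bernoulli arms, sample means are thus admissible given the uniform design, and the uniform design is admissible given sample means. The pair is nevertheless inadmissible.

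The construction also settles the corresponding question for treatment contrasts.

**Proposition 2 (Contrasts).** *Let $a_1,\dots,a_K$ be unit vectors, and consider estimating $\sum_i\mu_ia_i$ under squared Euclidean loss with $n\ge6$. There is a policy with risk at most $V/n$ on $\mathcal B$, strictly so whenever $V>0$, if and only if the $a_i$ span a space of dimension at least two.*

The proof is in Appendix B.6. Here $V/n$ is again the risk of uniform sampling. The total MSE of all pairwise treatment differences can therefore be improved everywhere when $K\ge3$. The MSE of a single treatment effect cannot.

## 4 Adaptive Design for Unbounded Rewards

Without a known range, there is no fixed center toward which to shrink. The critical number of arms then rises from two to three.

**Theorem 4 (Finite variances).**

- *(a) Let $K=2$ and $n\ge1$. Any policy that is harmless on $\mathcal V$ almost surely pulls each arm $n$ times and reports the sample means, at every instance.*
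- *(b) There is an absolute constant $n_0$ such that, for all $K\ge3$ and $n\ge n_0$, some two-stage policy is harmless on $\mathcal V$ and satisfies $\mathcal R(\pi,\nu)<\mathcal R^{\rm uni}$ whenever $V>0$.*

The proofs are in Appendices B.7 and B.8. The constant $n_0$ does not depend on the means, the variances, or the tails. The theorem thus covers distributions whose variance comes almost entirely from events too rare to appear in the experiment.

The policy in part (b) has three components. A Stein-type correction gains when the variances are nearly equal. A transfer gains when they are visibly unequal. A correction that discounts extreme observations gains when much of the variance is hidden in the tails. The proof shows that the components can be weighted so that the gains exceed the losses at every instance.

## 5 Discussion

For estimating the means of bounded rewards, no precision need be given up in order to adapt. A single policy can beat uniform sampling at every nondegenerate instance and approach the Neyman oracle as the budget grows. The tradeoff identified by Lin et al. (2026) does persist for unbiased estimators, for a single contrast, and for two arms with unrestricted rewards.

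These results have limits. They concern total MSE, so the error of an individual arm may increase. The margin that holds everywhere is of second order, as Proposition 1 requires, and the test in CHP is conservative. Theorem 4(b) gives no numerical value for $n_0$ and makes no claim of asymptotic efficiency. Finding harmless policies that recover most of the oracle gain at moderate budgets remains open.

## A Technical Lemmas

**Lemma A.1 (Midrange identity).** *Let $Y_1,\dots,Y_k$, $k\ge2$, be i.i.d. with distribution function $F$, mean $\mu$ and variance $v$. Put $\xi=Y_1-\mu$, $\gamma=\mathbb E|Y_1-Y_2|$, $\bar F=1-F$, and*
$$\tau(z)=\mathbb E[\xi\,\mathbf 1\{Y_1>z\}],\qquad H=\int\tau\,(F^{k-1}+\bar F^{k-1})\,dz,\qquad \Psi=\max_sY_s+\min_sY_s-\frac2k\sum_sY_s .$$

1. *We have $0\le H\le v$, $\ \operatorname{Cov}(\sum_sY_s,\Psi)=kH-2v$, and $\mathbb E\Psi^2\le16kv$.*
2. *If $k=3$, then $\Psi$ is the mean minus the median, $\operatorname{Cov}(\sum_sY_s,\Psi)\ge v-\frac32\gamma^2$, and $\mathbb E\Psi^2\le v/3$.*
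3. *If $v\le1$, then $\mathbb E[\xi^2\mathbf 1\{|\xi|>2\sqrt k\}]\le2eH$.*

*Proof.* (1) For square-integrable $Z$, we have $\operatorname{Cov}(Y_1,Z)=\int\operatorname{Cov}(Y_1,\mathbf 1\{Z>z\})\,dz$. Taking $Z$ to be $Y_1$, the maximum and the minimum gives
$$v=\int\tau,\qquad\operatorname{Cov}(Y_1,\max_sY_s)=\int\tau F^{k-1},\qquad\operatorname{Cov}(Y_1,\min_sY_s)=\int\tau\bar F^{k-1}.$$
Since $\tau\ge0$, the first two claims follow. The maximum, minimum and mean are each within $\sqrt{kv}$ of $\mu$ in $L^2$, which gives the third.

(2) Since $F^2+\bar F^2=1-2F\bar F$, the covariance equals $v-6\int\tau F\bar F$. Now $\tau\le\frac12\mathbb E|\xi|\le\gamma/2$ and $\int F\bar F=\gamma/2$, which gives the covariance bound.

Let $x,y\ge0$ be the gaps between the three order statistics, so that $\Psi^2=(x-y)^2/9$. The sum of squared deviations from the sample mean is $\frac13[x^2+y^2+(x+y)^2]\ge6\Psi^2$, and its expectation is $2v$.

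(3) By Chebyshev's inequality, $F^{k-1}+\bar F^{k-1}\ge(1-1/k)^{k-1}\ge1/e$ when $|z-\mu|\ge\sqrt k$. Hence
$$eH\ge\int_{|z-\mu|\ge\sqrt k}\tau=\mathbb E\big[|\xi|(|\xi|-\sqrt k)_+\big]\ge\tfrac12\mathbb E\big[\xi^2\mathbf 1\{|\xi|>2\sqrt k\}\big].\qquad\square$$

**Lemma A.2 (Sample standard deviation).** *Let $\hat\sigma^2$ be the unbiased sample variance of $m\ge2$ i.i.d. variables in $[0,1]$ with variance $v=\sigma^2$. For $t>0$,*
$$\mathbb P(|\hat\sigma-\sigma|\ge t)\le2e^{-(m-1)t^2/2}.$$
*If $m$ is even and $t^2>v$, then also $\mathbb P(\hat\sigma\ge t)\le(ev/t^2)^{mt^2}$.*

*Proof.* The first bound is Theorem 10 of Maurer and Pontil (2009).

For the second, we use the representation of U-statistics in Hoeffding (1963). The variable $m\hat\sigma^2$ is the average, over pairings of the sample, of sums of $m/2$ independent squared differences. Each squared difference lies in $[0,1]$ and has mean $2v$. By convexity, $\mathbb Ee^{\theta m\hat\sigma^2}\le\exp\{mv(e^\theta-1)\}$ for $\theta>0$. Apply Markov's inequality with $e^\theta=t^2/v$. The case $v=0$ is trivial. $\square$

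**Lemma A.3 (Johnson, 1971; Gutmann, 1982).** *For $d\ge1$ independent Bernoulli samples of fixed sizes, the vector of sample proportions is admissible on $[0,1]^d$ under total squared error.*

## B Proofs of Main Results

### B.1 Proof of Lemma 1

Write $n(\hat\mu_i-\mu_i)=(P_i-m\mu_i+g_i)+r(\bar Y_i-\mu_i)$. Given the pilot and the seed, the last term has mean zero and variance $r^2v_i/r_i$. Therefore
$$n^2\,\mathbb E(\hat\mu_i-\mu_i)^2=mv_i+2\operatorname{Cov}(P_i,g_i)+\mathbb Eg_i^2+v_i\,\mathbb E[r^2/r_i].$$
Subtract $(m+r)v_i$ and sum over $i$. $\square$

### B.2 Proof of Theorem 1

Condition on the pairing. We bound the contribution of a pair $\{i,j\}$ to (2).

**Allocation.** Since $r\ge2$, a transfer from $i$ to $j$ contributes
$$\frac{r}{r-1}v_i-\frac r{r+1}v_j\le2v_i-\tfrac23v_j .$$
It occurs with probability $\mathbb Ed_j/10=v_j/10$. The two directions together contribute at most
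$$\tfrac25v_iv_j-\tfrac1{15}(v_i^2+v_j^2).\tag{4}$$

**Shrinkage benefit.** Put $h_i=-8g_i$ and $\gamma_i=\mathbb E|Y_{i,1}-Y_{i,2}|$, so that $\mathbb Eu_i=\gamma_i^2$. Independence of the arms and Lemma A.1(2) give
$$\operatorname{Cov}(P_i,h_i)\ge v_j\big(v_i-\tfrac32\gamma_i^2\big)+\tfrac32\gamma_j^2v_i .$$
When we add the same inequality with $i$ and $j$ exchanged, the terms involving $\gamma_i$ and $\gamma_j$ cancel. Thus
$$2\operatorname{Cov}(P_i,g_i)+2\operatorname{Cov}(P_j,g_j)\le-\tfrac12v_iv_j.\tag{5}$$

**Shrinkage cost.** We have $\mathbb Ed_j^2\le v_j/2$, $\ \mathbb E\psi_i^2\le v_i/3$, $\ \mathbb Eu_j^2=4v_j^2$ and $|Y_{i,1}-\frac12|\le\frac12$. The inequality $(x+y)^2\le10x^2+\frac{10}9y^2$ yields $\mathbb Eh_i^2\le\frac53v_iv_j+\frac52v_j^2$. Hence
$$\mathbb Eg_i^2+\mathbb Eg_j^2\le\tfrac5{96}v_iv_j+\tfrac5{128}(v_i^2+v_j^2).\tag{6}$$

**Combining the terms.** The bounds (4)–(6) sum to
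$$-\tfrac{23}{480}v_iv_j-\tfrac{53}{1920}(v_i^2+v_j^2)\le-\tfrac1{42}(v_i+v_j)^2 .$$
There are at least $K/3$ pairs. For a uniformly random pair, Jensen's inequality gives $\mathbb E(v_i+v_j)^2\ge4V^2/K^2$. So (2) is at most $-2V^2/(63K)\le-V^2/(32K)$. $\square$

### B.3 Proof of Proposition 1

Let $\chi$ be a smooth even function supported in $[-\frac14,\frac14]$ and equal to one near zero. Consider the density $f_s(x)\propto\chi(x)^2e^{-x^2/(2s^2)}$. As $s\to0$, the cutoff has an exponentially small effect on its variance $v$ and its Fisher information for location $I$. In particular, $1/I=v+o(v^2)$.

Give arm $i$ the density $f_s(\cdot-\theta_i)$. Draw the $\theta_i$ independently from the density $4\cos^2(2\pi(\theta-\frac12))$ on $[\frac14,\frac34]$, whose Fisher information is $16\pi^2$. All these instances lie in $\mathcal B$ and have $V=Kv$.

The score for $\theta_i$ is a sum of martingale differences and has variance $I\,\mathbb E_\theta T_i$. The van Trees inequality (Gill and Levit, 1995) therefore bounds the Bayes MSE of arm $i$ below by $(I\,\mathbb ET_i+16\pi^2)^{-1}$. By convexity, the total Bayes risk is at least
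$$\frac K{nI+16\pi^2}\ge\frac{Kv}n-(16\pi^2+o(1))\frac{Kv^2}{n^2}.$$
Since $Kv^2/n^2=(\mathcal R^{\rm uni})^2/K$ and $16\pi^2<160$, the claim follows. $\square$

### B.4 Proofs of Theorem 2 and Corollary 1

Let $E$ be the event that CHP hands over to $\mathrm{ALG}$, and let $G=\{\|\hat\sigma-\sigma\|_\infty<t\}$. Lemma A.2 gives $\mathbb P(G^c)\le2KN^{-6}$.

**Comparison with TASP.** Let $L$ be the conditional risk of TASP given the pilot. Then
$$\mathcal R(\pi^{\rm CHP},\nu)-\mathcal R(\pi^{\rm TASP},\nu)=\mathbb E\big[(\mathcal R(\mathrm{ALG},\nu)-L)\mathbf 1_E\big].$$
Because $r_i\le r+1$, the second-stage variance alone gives $L\ge(r-1)V/n^2$. By (3), the integrand is nonpositive on $E\cap G$. It never exceeds $K$, so the difference is at most $K\,\mathbb P(E\cap G^c)$.

**Probability of a mistaken handover.** Put $x=e^2V/t^2$. Since $N\ge12$, we have $x\le nV/4$.

If $x>1$, then $\mathbb P(G^c)\le2Kx^2N^{-6}$. If $x\le1$, we use that $E$ requires $\hat\sigma_i>t$ for some $i$. Since $mt^2\ge12\log N\ge2$, Lemma A.2 gives
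$$\mathbb P(E)\le K(x/e)^{mt^2}\le Kx^2N^{-12}.$$
In both cases,
$$K\,\mathbb P(E\cap G^c)\le\frac{V^2}{8N^4}\le\frac1{2304}\cdot\frac{(\mathcal R^{\rm uni})^2}K .$$
Theorem 1 and $\frac1{32}-\frac1{2304}\ge\frac1{33}$ prove the first claim.

**Comparison with ALG.** If $\sigma$ is $2t$-safe, then $G\subseteq E$. The loss of TASP is always at most $4K$. Hence the risk of CHP exceeds that of $\mathrm{ALG}$ by at most $8K^2N^{-6}\le N^{-4}$.

**Corollary 1.** If the variances are equal, then $\mathcal R^{\rm uni}=\mathcal R^{\rm Ney}$ and the first claim suffices. Otherwise $S^2/K<V$. Since $t\to0$ and $r/n\to1$, efficiency makes $\sigma$ a $2t$-safe vector for all large $n$. The second claim then applies. $\square$

### B.5 Proof of Theorem 3

Let $p_i$ be the success probability of arm $i$ and $C_i$ its number of observed successes.

**(a)** Fix $i$ and set $p_j=0$ for $j\ne i$. Harmlessness gives $\mathbb E(\hat\mu_i-p_i)^2\le p_i(1-p_i)/n$. Integrate this against $dp_i/[p_i(1-p_i)]$.

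Given a seed with $T_i=t\ge1$, the sample mean minimizes the integral for each data string, and its integrated risk is $1/t$. If $t=0$, the integral is infinite. Thus $\mathbb E[1/T_i]\le1/n$ for every $i$. Since $\sum_iT_i=Kn$, strict convexity forces $T_i=n$ almost surely. Lemma A.3 finishes the proof.

**(b)** Take all $p_i=p\in(0,1)$ and put $v=p(1-p)$. The score for $p_i$ is $(C_i-T_ip)/v$, with variance $\mathbb ET_i/v$. The sequential Cramér–Rao inequality (Wolfowitz, 1947) gives
$$\mathcal R(\pi,\nu)\ge\sum_iv/\mathbb ET_i\ge Kv/n .$$
Harmlessness forces equality throughout. Hence $\mathbb ET_i=n$ and $\hat\mu_i-p=(C_i-T_ip)/n$ almost surely.

The laws for different $p\in(0,1)$ have the same null sets. Using two values of $p$ gives $T_i=n$ and $\hat\mu_i=C_i/n$. This extends to all Bernoulli instances by absolute continuity.

**(c)** We use a Beta prior with parameters of order $\sqrt n$, as in Hodges and Lehmann (1950), but tuned to the design. Choose $\alpha>0$ with $\alpha^2+\alpha=n/2$, and draw the $p_i$ independently from $\mathrm{Beta}(\alpha/2,\alpha/2)$. Under any design, the posterior is the usual product of Beta laws.

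Suppose an arm is pulled $t\ge1$ times, and let $z$ be the posterior mean of $p-\frac12$. The posterior loss of its sample mean and the posterior mean of $(p-\frac12)^2$ are
$$L=\frac{\alpha^2z^2}{t^2}+\frac{1/4-z^2}{t+\alpha+1},\qquad M=z^2+\frac{1/4-z^2}{t+\alpha+1}.$$
Using $\alpha^2(t+\alpha+1)-t^2=(t+\alpha)(n/2-t)$, we obtain
$$L+\frac M{2n}=h(t)+z^2\,\frac{t+\alpha}{t+\alpha+1}\cdot\frac{(n-t)^2}{2nt^2},\qquad h(t)=\frac{1+1/(2n)}{4(t+\alpha+1)}.$$
Thus $L+M/(2n)\ge h(t)$, with equality at $t=n$. The inequality also holds at $t=0$, whatever estimate is reported.

The expectation of $M$ does not depend on the design. So the Bayes risk of $\pi$ exceeds that of uniform sampling by at least $\sum_i\mathbb Eh(T_i)-Kh(n)$. Since $h$ is strictly convex, harmlessness forces $T_i=n$ almost surely under the prior mixture. By absolute continuity, the same holds at every Bernoulli instance. $\square$

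### B.6 Proof of Proposition 2

Suppose the span has dimension at least two. Choose $\{i,j\}$ uniformly among the pairs for which $a_i,a_j$ are linearly independent. Every arm belongs to such a pair. Let $b_i,b_j$ be the dual basis in their span, and choose $c\ge1$ with $|xb_i+yb_j|^2\le c(x^2+y^2)$ for all $x,y$.

Run TASP on this pair alone, with its transfer probabilities and corrections divided by $c$. Report
$$\frac1n\Big[\sum_l(P_l+r\bar Y_l)a_l+g_ib_i+g_jb_j\Big].$$
By duality and independence of the other arms, (2) holds with its last term replaced by $\mathbb E|g_ib_i+g_jb_j|^2$. The three terms are bounded by (4)–(6) divided by $c$. Their sum is at most $-(v_i+v_j)^2/(42c)$.

Conversely, suppose $a_i=\pm a$ for all $i$. Give the arms with a plus sign the law Bernoulli$(p)$ and the others Bernoulli$(1-p)$. After flipping the rewards of the latter, every design observes $N$ i.i.d. Bernoulli$(p)$ variables. The target is $Kpa$ plus a known vector, and $V/n=K^2p(1-p)/N$. Strict improvement would contradict Lemma A.3 with $d=1$. $\square$

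### B.7 Proof of Theorem 4(a)

We adapt the method of Blyth (1951) to a data-dependent allocation.

**A nearly Gaussian family with prescribed atoms.** Fix a reward array $y\in\mathbb R^{2\times N}$ and let $D$ be the uniform law on its entries. Let $G=(1-\varepsilon)\mathcal N(0,1)+\varepsilon D$, with cumulant function
$$\kappa(\theta)=\frac{\theta^2}2+\log\Big(1-\varepsilon+\varepsilon\int e^{x^2/2}e^{-(\theta-x)^2/2}D(dx)\Big).$$
The integral and its first two derivatives are bounded in $\theta$. Hence $\kappa''\to1$ uniformly as $\varepsilon\to0$. For $\theta\in\mathbb R^2$, give arm $i$ the law $e^{\theta_ix-\kappa(\theta_i)}G(dx)$, which has mean $\kappa'(\theta_i)$ and variance $\kappa''(\theta_i)$.

Put $c_i=1/\max(T_i,1)$ and $b_i=2c_i-c_i^2T_i$. Thus $b_i=1/T_i$ if $T_i\ge1$, and $b_i=2$ otherwise. Each of the finitely many unbalanced allocations has $b_1+b_2>2/n$. We can therefore fix $\varepsilon,\beta>0$ so that $\kappa''\le2$ and
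$$\sum_i\kappa''(\theta_i)\,(b_i-1/n)\ge\beta\,\mathbf 1\{T_1\ne n\}\quad\text{for all }\theta.\tag{7}$$

**An integrated identity.** Let $\Sigma_i$ be the sum of all observed rewards from arm $i$. The likelihood ratio relative to $\theta=0$ is $\ell=\exp\sum_i(\theta_i\Sigma_i-T_i\kappa(\theta_i))$. Set
$$Z_i=\Sigma_i-T_i\kappa'(\theta_i),\qquad e_i=\hat\mu_i-\kappa'(\theta_i).$$
Let $w$ be Lipschitz and compactly supported on $\mathbb R^2$. For each fixed seed and history, integration by parts gives
$$\int e_i\,\partial_i(\ell w^2)=\int\kappa''(\theta_i)\ell w^2,\qquad\int Z_i\,\partial_i(\ell w^2)=T_i\int\kappa''(\theta_i)\ell w^2 .$$
Expanding the square and using $\partial_i\ell=Z_i\ell$, we find
$$\int\mathbb E_\theta\big[w(e_i-c_iZ_i)-2c_i\partial_iw\big]^2=\int\mathbb E_\theta[e_i^2-\kappa''(\theta_i)b_i]\,w^2+\int\mathbb E_\theta[c_i^2Z_i]\,\partial_i(w^2)+4\int\mathbb E_\theta[c_i^2](\partial_iw)^2.\tag{8}$$

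Let $q(\theta)=\mathbb P_\theta(T_1\ne n)$. By harmlessness and (7), the first terms on the right sum to at most $-\beta\int qw^2$.

Wald's identities give $\mathbb E_\theta Z_i=0$ and $\mathbb E_\theta Z_i^2\le2N$. Consequently,
$$|\mathbb E_\theta[c_i^2Z_i]|=|\mathbb E_\theta[(c_i^2-n^{-2})Z_i]|\le\sqrt{2Nq}.$$
The remaining terms of (8) therefore sum to at most $\frac\beta2\int qw^2+C\int|\nabla w|^2$, where $C$ does not depend on $w$.

**Conclusion.** Take $w(\theta)=\min\{1,(1-\log|\theta|/\log\rho)_+\}$. It equals one on the unit disc, and $\int|\nabla w|^2=2\pi/\log\rho$. Letting $\rho\to\infty$ gives
$$\int_{|\theta|<1}\Big(\sum_i\mathbb E_\theta(e_i-c_iZ_i)^2+\frac\beta2q(\theta)\Big)d\theta=0 .$$
So for some $\theta$, almost surely $T_i=n$ and $\hat\mu_i=\Sigma_i/n$.

The array $y$ has positive probability under this $\theta$. The same conclusion thus holds on $y$ for almost every seed. Since $y$ was arbitrary, Fubini's theorem extends it to every instance. $\square$

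### B.8 Proof of Theorem 4(b)

It suffices to treat $K=3$. For larger $K$, apply the policy to a uniformly random triple and use uniform sampling on the other arms.

**Construction.** Let $k\ge2$ be an integer to be chosen, and take $m=2+k+4k^2$. Split the pilot into disjoint blocks that provide the following quantities.

- Two reward vectors $X,X'\in\mathbb R^3$, with one coordinate from each arm. Put $Q=|X|^2+|X'|^2$.
- For each arm, the statistic $\Psi_i$ of Lemma A.1, computed from $k$ rewards. Let $H_i$ be the corresponding constant.
- For each arm, the average $U_i$ of $k^2$ independent half squared differences of rewards, and an independent copy $U_i'$.

Write $U=\sum_iU_i$ and $U_{-i}=U-U_i$, with the same notation for the copies. Put $\tilde U_i=\min(U_{-i},U'_{-i})$. Define
$$\varphi(q,u)=\frac u{q+k^2u},\qquad\varepsilon_i=\frac{U_i-U/3}{Q+k^2U},$$
with $0/0=0$. The function $\varphi$ is at most $k^{-2}$ and is nonincreasing in $q$. It is nondecreasing, concave and subadditive in $u$. Also $|\varepsilon_i|\le\varphi(Q,U)$.

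For constants $\delta,\lambda>0$, use the corrections $g_i=-\delta(s_i+t_i)$, where
$$s_i=(X_i+X_i')\,\varphi(Q,\tilde U_i),\qquad t_i=k^{-3/4}\varphi(Q,U_{-i})\,\Psi_i .$$
The policy makes at most one transfer. For $i\ne j$, it moves one pull from $i$ to $j$ with probability $\frac23\delta\lambda\,U_j/(Q+k^2U)$. These probabilities sum to $\frac43\delta\lambda\,\varphi(Q,U)$, which is at most one for small $\delta$. The conditional mean of $r_i-r$ is $2\delta\lambda\varepsilon_i$.

Finally, set
$$W=\mathbb E\varphi(Q,U),\qquad W_i=\mathbb E\varphi(Q,U_{-i})\le W,\qquad W^*=\mathbb E\varphi(|X'|^2,U).$$
If $V=0$, the policy has zero risk. We assume $V>0$, so that $W>0$.

**Reduction to a first-order inequality.** Since $q\varphi(q,u)\le u$, independence gives
$$\mathbb Es_i^2\le2\,\mathbb E[\tilde U_i\varphi(Q,\tilde U_i)]\le2\,\mathbb E[U'\varphi(Q,U)]=2VW.$$
Lemma A.1(1) gives $\mathbb Et_i^2\le16VW$. Moreover, $r^2/r_i-r=-(r_i-r)+(r_i-r)^2/r_i$. Lemma 1 therefore yields
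$$n^2(\mathcal R-\mathcal R^{\rm uni})\le-2\delta\Phi+108\,\delta^2VW+\frac{4\delta\lambda}{3(r-1)}VW,\tag{9}$$
where
$$\Phi=\lambda\sum_iv_i\mathbb E\varepsilon_i+\sum_i\operatorname{Cov}(P_i,s_i)+\sum_i\operatorname{Cov}(P_i,t_i).$$
We will find absolute constants $\lambda,k,c>0$ such that
$$\Phi\ge cVW\quad\text{for every }\nu\in\mathcal V.\tag{10}$$
For small $\delta$ and all sufficiently large $r$, the right side of (9) is then at most $-\delta cVW<0$, which proves the theorem.

**Removing one vector from $Q$.** We first show that
$$W^*\le107\,W.\tag{11}$$
Let $p=\mathbb P(|X|>2|X'|)$. Outside this event, $Q\le5|X'|^2$. Hence $W^*\le5W+p/k^2$.

Let $Z,Z'$ be the first pair of reward vectors used in $U$, so that $k^2U\ge|Z-Z'|^2/2$. Let $\rho$ be the largest norm among $X,X',Z,Z'$. If $|X|>2|X'|$, then $|X'|<\rho/2$, so two of these four vectors are more than $\rho/2$ apart. By exchangeability, $\mathbb P(|Z-Z'|>\rho/2)\ge p/6$.

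On that event, $Q\le2\rho^2\le16k^2U$ and $U>0$, so $\varphi(Q,U)\ge1/(17k^2)$. Thus $p/k^2\le102W$, which proves (11).

**The Stein correction.** The variable $s_i$ depends on arm $i$ only through $X_i$ and $X_i'$. Let $Q_x$ denote $Q$ with $X_i$ replaced by $x$. The derivative of $s_i$ in that coordinate is
$$D_i(x)=\varphi(Q_x,\tilde U_i)\Big(1-\frac{2x(x+X_i')}{Q_x+k^2\tilde U_i}\Big),$$
understood as zero when $\tilde U_i=0$. The quantity $2x(x+X_i')$ lies between $(1-\sqrt2)Q_x$ and $(1+\sqrt2)Q_x$. Hence $|D_i(x)|\le2\varphi(|X'|^2,U)$.

Let $X_i^*$ be an independent copy of $X_i$, and let $\bar D_i$ be the average of $D_i$ between $X_i$ and $X_i^*$. By symmetry in $X$ and $X'$,
$$\operatorname{Cov}(P_i,s_i)=2\operatorname{Cov}(X_i,s_i)=\mathbb E\big[(X_i-X_i^*)^2\bar D_i\big].\tag{12}$$
Together with (11), this gives
$$\sum_i|\operatorname{Cov}(P_i,s_i)|\le4VW^*\le428\,VW.\tag{13}$$

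**The tail correction.** By independence of the blocks and Lemma A.1(1),
$$k^{3/4}\operatorname{Cov}(P_i,t_i)=W_i(kH_i-2v_i)+2\,\mathbb E\Psi_i\cdot\mathbb E[(X_i-\mu_i)\varphi(Q,U_{-i})].$$
The last expectation is at most $\sigma_iW^*$ in absolute value, and $|\mathbb E\Psi_i|\le4\sqrt k\,\sigma_i$. So for an absolute constant $C$,
$$\sum_i\operatorname{Cov}(P_i,t_i)\ge k^{1/4}\sum_iW_iH_i-Ck^{-1/4}VW.\tag{14}$$

**Choice of $\lambda$.** Let $v$ be a probability vector with $\max_iv_i\le\frac12$. Let $a=(a_1,a_2,a_3)$ have nonnegative entries with sum $\bar a\le1$. Define
$$\Gamma(v,a)=\sum_i2v_i\omega_i,\qquad\omega_i=\frac{1-v_i}{c_i}\Big(1-\frac{2a_i}{c_i}\Big),\qquad c_i=\bar a+(1-\bar a)(1-v_i).$$
This function is continuous on a compact set. At $v^0=(\frac13,\frac13,\frac13)$, the $c_i$ share a value $c_0\in[\max(\bar a,\frac23),1]$, and
$$\Gamma(v^0,a)=\frac4{9c_0}\Big(3-\frac{2\bar a}{c_0}\Big)\ge\frac49 .$$
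This is where three arms are needed. Choose $\zeta\in(0,\frac16]$ so that $\Gamma(v,a)\ge\frac13$ whenever $|v-v^0|\le\zeta$, and set $\lambda=1000/\zeta^2$.

**A sequence of counterexamples.** Suppose that (10) fails for every $k$ and $c$. The ratio $\Phi/(VW)$ is unchanged when all rewards are multiplied by a common positive constant. So there are instances indexed by $k\to\infty$ with $V=1$ and
$$\limsup\Phi/W\le0.\tag{15}$$
Put $b=2|\mu|^2+k^2$ and $a_i=2\mu_i^2/b$. Pass to a subsequence along which $v_i$, $a_i$, $H_i$ and $W_i/W$ all converge. Since $|\mathbb E\varepsilon_i|\le W$, the bounds (13)–(15) imply
$$H_iW_i/W\to0\quad\text{for each }i.\tag{16}$$
We record two consequences of $H_j\to0$.

*(i) If $H_j\to0$, then $\mathbb E|U_j-v_j|\to0$.* Replace each centered reward $\xi$ of arm $j$ by $\xi\mathbf 1\{|\xi|\le2\sqrt k\}$. By Lemma A.1(3) and Cauchy–Schwarz, this changes $U_j$ by $o(1)$ in $L^1$. The modified statistic averages $k^2$ independent terms in $[0,8k]$ with mean at most one. Its variance is therefore at most $8/k$.

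*(ii) If $H_j\to0$ and $\lim v_j>0$, then $H_i\to0$ for every $i$.* By (i), $\mathbb P(U_j\ge v_j/2)\to1$. Concavity and Jensen's inequality give, for $i\ne j$,
$$W_i\ge\mathbb E\varphi(Q,U_j)\ge(1-o(1))\tfrac{v_j}2\,\mathbb E\varphi(Q,1)\ge(1-o(1))\tfrac{v_j}2W.$$
Now apply (16).

**Case 1: some $H_i$ has a positive limit.** Say this is $H_1$. Then $W_1/W\to0$ by (16). For $j=2,3$, subadditivity gives $W\le W_1+W_j$, so $W_j/W\to1$ and $H_j\to0$. By (ii), $v_2,v_3\to0$, and hence $v_1\to1$.

Since $\varepsilon_1\ge\frac23\varphi(Q,U)-\varphi(Q,U_{-1})$, we get $\sum_iv_i\mathbb E\varepsilon_i\ge(\frac23-o(1))W$. By (13) and (14),
$$\liminf\Phi/W\ge\tfrac23\lambda-428>0,$$
contradicting (15).

**Case 2: every $H_i$ tends to zero.** Using $\varphi(q,u)\le(1+u)\varphi(q,1)$ and $|\mu|^2\le2|X'|^2+2|X'-\mu|^2$, we have
$$b\,\varphi(|X'|^2,U)\le B:=4(1+U)\big(1+|X'-\mu|^2/k^2\big).$$
By (i) and independence, $B\to8$ in $L^1$. In particular, these variables are uniformly integrable.

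Since $b\ge k^2$, we have $Q/b-\bar a\to0$ in probability. Also $k^2/b=1-\bar a$. Thus $b\varphi(Q,U)\to1$ and $b\varepsilon_i-(v_i-\frac13)\to0$ in probability. Both $b\varphi(Q,U)$ and $b|\varepsilon_i|$ are at most $B$, so
$$bW\to1,\qquad b\sum_iv_i\mathbb E\varepsilon_i-|v-v^0|^2\to0.\tag{17}$$
If $\lim|v-v^0|\ge\zeta$, then (13), (14) and (17) give $\liminf\Phi/W\ge\lambda\zeta^2-428>0$, a contradiction.

It remains to treat $\lim|v-v^0|<\zeta$. Here $\tilde U_i-(1-v_i)\to0$ in probability, $1-v_i\ge\frac12$ eventually, and $\sqrt{k/b}\to0$. The formula for $D_i$ shows that
$$\Delta_i:=\sup_{|x-\mu_i|\le2\sqrt k}|bD_i(x)-\omega_i|\to0$$
in probability. Since $\Delta_i\le2B+|\omega_i|$ and $\omega_i$ is bounded, also $\mathbb E\Delta_i\to0$.

Let $A_i$ be the event that $X_i$ or $X_i^*$ is farther than $2\sqrt k$ from $\mu_i$. Both $\Delta_i$ and $B$ are independent of $(X_i,X_i^*)$. So (12) gives
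$$|b\operatorname{Cov}(P_i,s_i)-2v_i\omega_i|\le2v_i\,\mathbb E\Delta_i+\mathbb E\big[(X_i-X_i^*)^2\mathbf 1_{A_i}\big]\,\big(2\,\mathbb EB+|\omega_i|\big).$$
The right side tends to zero by Lemma A.1(3) and Chebyshev's inequality. Hence
$$b\sum_i\operatorname{Cov}(P_i,s_i)=\Gamma(v,a)+o(1)\ge\tfrac13-o(1).$$
With (14) and (17), this gives $\liminf\Phi/W\ge\frac13$, again contradicting (15). This establishes (10) and completes the proof. $\square$
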